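\documentclass[letterpaper,12pt,journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rin}{\rho^{\rm in}}
\newcommand{\rout}{\rho^{\rm out}}
\newcommand{\hin}{\bar\rho^{\,\rm in}}
\newcommand{\hout}{\bar\rho^{\,\rm out}}

\begin{document}

\title{Vertex Connectivity Determines the Complexity of Block-wise Big-Data
Optimization on Undirected Networks up to Logarithmic Factors}
\author{Claude}
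\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many iterations $N$ agents need to find an $\epsilon$-stationary
point of the average of their smooth nonconvex costs, without constraints, when
each agent broadcasts only one block per iteration. There are $m$ variables, a
block carries $w$ bits, and $B=m/w$. Let $K=L\Delta/\epsilon^2$, where $L$ is
the smoothness constant and $\Delta$ is the initial optimality gap. We work in
the big-data regime $K\gtrsim\sqrt N$, $m\gtrsim K\log m$, $w\gtrsim\log m$,
$B\ge N^2$. On every connected undirected graph, the answer is
$BK/\min\{\bar\rho,\sqrt N\}$ up to logarithmic factors, where $\bar\rho$ is the
harmonic mean of the agents' local vertex connectivities. The lower bound holds
for all randomized protocols, with arbitrary messages and unlimited local
computation. The upper bound is attained by a gradient tracking scheme in which
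agents select their blocks independently and relay them with a linear code
designed from the known topology. Both bounds extend to strongly connected
digraphs, where they match if the mean out-connectivity is at least of the order
of the mean in-connectivity. In particular, in this regime a bounded-degree
expander is no better than a ring, up to logarithmic factors.
\end{abstract}

\section{Introduction}

When an optimization problem over a network has a very large number of
variables, an agent may be unable (i) \emph{to evaluate a whole gradient} or
(ii) \emph{to transmit a whole vector} within one iteration. Notarnicola, Sun,
Scutari and Notarstefano~\cite{source} addressed both difficulties with
\textsc{Block-SONATA}, in which each agent updates and broadcasts one of $B$
blocks at a time. They proved asymptotic convergence for nonconvex costs. They
also observed, on a densely and on a poorly connected network, that the
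completion time divided by $B$ decreases as $B$ grows.

This observation raises a basic question. \emph{How much can be gained by
working one block at a time, and which property of the network decides it?} The
question concerns all algorithms, since a packet need not contain a block of
coordinates: it may contain any function of what its sender knows. We answer it,
up to logarithmic factors, for high-dimensional smooth unconstrained problems
with many blocks, on every undirected network.

\subsection{Related Works}

Three lines of work are relevant.

\noindent\textbf{Block-wise and compressed algorithms.}
Gradient tracking~\cite{next} has been combined with block
updates~\cite{source,yousefian} and with compressed messages~\cite{beer}. The
rates in~\cite{yousefian,beer} depend on the network through a mixing matrix.
With a server whose broadcasts are free, MARINA~\cite{marina} saves a factor
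$\sqrt N$ in uplink traffic. It applies independent sparsifiers to the recursive
gradient estimator of~\cite{sarah,spider}. Our tracker uses this idea.

\noindent\textbf{Lower bounds.}
Round complexity with full-vector messages is studied in~\cite{sunhong}. Lower
bounds for compressed methods have been proved for a worst-case or prescribed
compressor~\cite{huang,gruntkowska,tyurin1}. In
particular,~\cite{gruntkowska,tyurin1} show that a randomly sparsified downlink
prevents a server-based method from scaling with $N$. The closest work is that
of Tyurin~\cite{tyurin2}, who determines the time complexity of stochastic
nonconvex optimization on graphs with \emph{edge} bandwidths in terms of minimum
cuts. Those lower bounds concern zero-respecting methods that choose the
transmitted coordinates independently of their data. Removing these restrictions
is named there as a future direction. Our model is different, with exact
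gradients and one broadcast per \emph{agent} as in~\cite{source}, and we impose
neither restriction. Lower bounds for unrestricted protocols are known for
convex problems~\cite{tl,vww,ka} and for discrete local search~\cite{bdn}. They
do not give the product of the dimension and $1/\epsilon^2$ that is needed here.

\noindent\textbf{Network coding and connectivity.}
Linear codes attain the minimum cut for multicast~\cite{acly,km} and, by
reversal, for computing a sum at one node~\cite{raidey}. Vertex connectivity is
known to govern broadcast throughput when the capacity lies in the
nodes~\cite{cgk}. Our communication primitive is an application of the algebraic
method of~\cite{km}.

\subsection{Major Contributions}

Let $K=L\Delta/\epsilon^2$. In the regime of Assumption~\ref{ass:regime} and for
$B\ge N^2$, we prove that the optimal number of iterations on every connected
undirected graph is
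\begin{equation}\label{eq:main}
  \widetilde\Theta\Big(\frac{BK}{\min\{\bar\rho,\sqrt N\}}\Big).
\end{equation}
Here $\widetilde\Theta$ hides factors polynomial in $\log m$ and $\log N$. The
number $\bar\rho$ is the harmonic mean, over the agents, of the smallest vertex
boundary of a set that contains the agent and at most half of the network. Both
the upper and the lower bound are proved for general strongly connected
digraphs, where they need not match.

The main step is the lower bound in terms of $\bar\rho$. It does not follow by
counting the bits across a cut between the holders of different costs. On a
bounded-degree expander every balanced cut carries $\Omega(N)$ packets per
iteration, and yet $\Omega(BK)$ iterations are necessary. The reason is that an
agent must learn \emph{where} its cost has to be examined. We construct costs
for which this location contains $\Omega(m)$ new bits at each of $\Omega(K)$
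successive stages. Spreading these bits over many agents does not help, even if
all of them hold the same cost.

The upper bound is attained by a block-wise gradient tracking scheme that
consults each agent at a frequency proportional to its connectivity, up to a
common cap. It deals with difficulty (i) as well: on average an agent evaluates
at most two blocks of partial derivatives per iteration.

Section~\ref{sec:setup} defines the model, and Section~\ref{sec:coding} develops
the communication primitive. Section~\ref{sec:algorithm} presents the algorithm
and the two main theorems, which Section~\ref{sec:examples} applies to several
topologies. The theorems are proved in the Appendix.

\section{Block-wise Optimization Set-up}\label{sec:setup}

A group of $N\ge2$ agents wants to solve
\begin{equation}\label{eq:problem}
  \min_{x\in\real^m}\ F(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
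where $f_i$ is known to agent $i$ only. This is the problem of~\cite{source},
normalized by $N$ and without regularizers or constraints.

\begin{assumption}[On the costs]\label{ass:costs}
Each $\nabla f_i$ is $L$-Lipschitz continuous, and $F(0)-\inf F\le\Delta$.
\end{assumption}

No convexity, similarity of the costs or bound on their gradients is assumed.

\smallskip\noindent\emph{On the communication network:}
The agents are the nodes of a fixed digraph $\GG$. An edge $(i,j)$ means that $j$
hears the broadcasts of $i$. An undirected graph has both orientations of each
edge.

\begin{assumption}\label{ass:graph}
Every agent can be reached from every other agent along a directed path of $\GG$.
\end{assumption}

For a set $S$ of agents, let $\partial^{\rm in}S$ be the set of agents outside $S$
with an edge into $S$. Let $\partial^{\rm out}S$ be the set of agents outside $S$
with an edge from $S$. The \emph{local in-connectivities} and their harmonic mean are
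\begin{equation}\label{eq:rho}
  \rin_i\triangleq\min\big\{|\partial^{\rm in}S| : i\in S,\ |S|\le N/2\big\},
  \qquad
  \frac1{\hin}\triangleq\frac1N\sum_{i=1}^N\frac1{\rin_i}.
\end{equation}
Define $\rout_i$ and $\hout$ in the same way, and put
$\rho_i\triangleq\min\{\rin_i,\rout_i\}\ge1$. On an undirected graph the two
means coincide, and we write $\bar\rho$.

\smallskip\noindent\emph{On the protocols:}
At each iteration, every agent broadcasts one \emph{packet} of $w$ bits to its
out-neighbors. The packet is an arbitrary measurable function of the agent's own
cost, of the packets it received earlier, and of a shared random seed. The graph
and all parameters are known. After the last iteration, a prescribed agent
outputs a point $\hat x$. We denote by $I^\star$ the least number of iterations
of a protocol that achieves
\[
  \PP\big(\|\nabla F(\hat x)\|\le\epsilon\big)\ge 2/3
\]
on every instance satisfying Assumption~\ref{ass:costs}. Set
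\[
  B\triangleq m/w,\qquad K\triangleq L\Delta/\epsilon^2 .
\]
With $\Theta(\log m)$ bits per coordinate, $B$ is the number of blocks of $x$ up
to a logarithmic factor. The letters $c$ and $C$ denote positive absolute
constants whose values may change from line to line.

\begin{assumption}[Big-data regime]\label{ass:regime}
For a sufficiently large absolute constant $C_0$,
\[
  K\ge C_0\sqrt N,\qquad m\ge C_0K\log(2m),\qquad C_0\log m\le w\le m^2 .
\]
\end{assumption}

In particular, $N$ and $K$ are bounded by fixed powers of $m$.

\section{Block-wise Coded Broadcast and Summation}\label{sec:coding}

This section shows that a message can be delivered, or a sum of messages
collected, with each relay transmitting only about a $1/r$ fraction of it. The
agents involved must have connectivity at least $r$.

\begin{lemma}\label{lem:menger}
If $i\ne j$ and $(i,j)$ is not an edge, there are $\min\{\rout_i,\rin_j\}$
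internally vertex-disjoint paths from $i$ to $j$.
\end{lemma}
\begin{proof}
Let $X$ be a set of other agents whose removal destroys all paths from $i$ to
$j$. In $\GG-X$, let $S$ be the set reachable from $i$, and let $S'$ be the set
that can reach $j$. Then $\partial^{\rm out}S\subseteq X$ and
$\partial^{\rm in}S'\subseteq X$. The two sets are disjoint, so one of them has
at most $N/2$ elements. Hence $|X|\ge\min\{\rout_i,\rin_j\}$, and Menger's
theorem applies.
\end{proof}

Let $p>N$ be a prime, and regard a packet as a vector in $\FF_p^d$, where
$d=\lfloor w/\lceil\log_2p\rceil\rfloor$.

\begin{proposition}\label{prop:coding}
Fix integers $r,h\ge1$, an agent $o$ and a set $U$ of agents, with $\rho_i\ge r$
for all $i\in U\cup\{o\}$. Call a list of $rh$ packets a message.
\begin{enumerate}
\item[(i)] Once $o$ has broadcast a message, $h+N$ further iterations suffice for
all agents in $U$ to learn it.
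\item[(ii)] Once each $i\in U$ has broadcast a fixed invertible linear image of
its own message, $h+N$ further iterations suffice for $o$ to learn the sum of
the messages over $\FF_p$. A broadcast may be omitted if the out-neighbors know
that the message is zero.
\end{enumerate}
\end{proposition}
\begin{proof}
In either case there are at most $N$ source--receiver pairs $(i,j)$. A pair with
$i=j$, or joined by an edge from $i$ to $j$, is served directly, so we discard it.

In each of the $h+N$ iterations, let every agent broadcast a linear combination
of the packets it heard in the preceding relay iteration and of the source
packets it heard. At the end, each receiver forms $rh$ linear combinations of
the relay packets it heard. Treat all coefficients as distinct indeterminates.
If source $i$ has broadcast $a_i$, then receiver $j$ obtains $\sum_iM_{ji}a_i$,
where $M_{ji}$ is an $rh\times rh$ matrix of polynomials.

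For a given pair, we can pipeline $h$ packets along each of $r$ paths from
Lemma~\ref{lem:menger} and set all other coefficients to zero. This makes
$M_{ji}$ the identity, so $\det M_{ji}$ is a nonzero polynomial. Each coefficient
multiplies one packet and feeds one packet in an acyclic computation. Therefore
$M_{ji}$ is affine in that coefficient, with a slope of rank at most one, and
$\det M_{ji}$ has degree at most one in it.

The product of the determinants thus has degree at most $N<p$ in each
indeterminate. Some choice of coefficients in $\FF_p$ makes it nonzero. In case
(i), receiver $j$ applies $M_{jo}^{-1}$. In case (ii), source $i$ applies
$M_{oi}^{-1}$ before broadcasting.
\end{proof}

\section{Coded Block-wise Gradient Tracking}\label{sec:algorithm}

\subsection{Algorithm Description}

The algorithm proceeds in \emph{steps}, each of which takes several iterations.

\noindent\textbf{Owners and classes.}
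Put
\[
  \theta\triangleq\frac1{\hin}+\frac1{\hout}+\frac1{\sqrt N},
\]
and let $P$ be the largest power of two not exceeding $\max\{1,1/(2\theta)\}$.
Then $1/(4\theta)\le P\le\sqrt N$. For any $a>0$, at most $a\theta N$ agents have
$\rho_i<a$. Hence at least half of the agents have $\rho_i\ge P$. We appoint $P$
of them as \emph{owners}, numbered $0,\dots,P-1$. The coordinates are split into
$P$ \emph{slabs} of size at most $\lceil m/P\rceil$, one for each owner.

For $r\in\{1,2,4,\dots,P\}$ define the class
$V_r\triangleq\{i: r\le\min\{\rho_i,P\}<2r\}$. There are $J\triangleq1+\log_2P$
classes, and
\begin{equation}\label{eq:class}
  |V_r|\le rN/P .
\end{equation}
This is trivial for $r=P$. For $r<P$ it follows from $|V_r|\le2r\theta N$ and
$2\theta P\le1$. A poorly connected class is therefore small and can be consulted
less often. For $\ell\in\{0,\dots,r-1\}$, let $[y]_{r,\ell}$ denote the vector that
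agrees with $y$ on the slabs of the owners $o\equiv\ell\pmod r$ and is zero
elsewhere.

\noindent\textbf{Step length and rounding.}
Set $\eta\triangleq\epsilon/(72JL)$ and $T_0\triangleq\lceil576JK\rceil$. Let
$\hat g_i(x)$ be $\nabla f_i(x)$ with each coordinate rounded to the nearest
multiple of $L\eta/\sqrt m$.

\begin{algorithm}[ht]
\caption{Coded Block-wise Gradient Tracking}\label{alg}
\textbf{Initialization:} $x^0=0$. For $t=0,\dots,T_0-1$ do the following.

\smallskip
\textbf{Gradient tracking:} For each class $V_r$, if $P/r$ does not divide $t$,
set $y_r^t=y_r^{t-1}$. Otherwise the owners send $x^t$ to $V_r$ and collect their
slabs of
\begin{equation}\label{eq:tracker}
y_r^t=
\begin{cases}
\dfrac1N\displaystyle\sum_{i\in V_r}\hat g_i(x^t), & \text{if $P$ divides $t$},\\[3ex]
y_r^{t-1}+\dfrac rN\displaystyle\sum_{i\in V_r}
\big[\hat g_i(x^t)-\hat g_i(x^{t-P/r})\big]_{r,\ell_i^t}, & \text{otherwise},
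\end{cases}
\end{equation}
where each agent draws $\ell_i^t\in\{0,\dots,r-1\}$ uniformly and independently.

\smallskip
\textbf{Optimization:} Let $y^t=\sum_ry_r^t$. The owners set
$x^{t+1}=x^t-u^t$, where $u^t$ is $\eta y^t/\|y^t\|$ with each coordinate rounded
toward zero to a multiple of $\eta/(4\sqrt m)$. If $y^t=0$, then $u^t=0$.

\smallskip
\textbf{Output:} A uniformly random element of $x^0,\dots,x^{T_0-1}$ is sent to
all agents.
\end{algorithm}

Algorithm~\ref{alg} gives the scheme. Vectors are sent and summed by
Proposition~\ref{prop:coding}, with one session per owner. The codes depend on
the graph, but not on the costs or on the selected blocks.

\subsection{Complexity and Optimality}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:costs}--\ref{ass:regime} hold and that
$B\ge N^2$. Algorithm~\ref{alg} can be executed in at most
\[
  C\,BK\Big(\frac1{\hin}+\frac1{\hout}+\frac1{\sqrt N}\Big)\log^2(2N)\,\log m
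\]
iterations. Its output satisfies $\|\nabla F(\hat x)\|\le\epsilon$ with
probability at least $2/3$. Each agent evaluates at most two partial derivatives
for every field symbol that it broadcasts.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:regime} hold. For integers
$r\ge1$, let $N_r\triangleq|\{i:\rin_i\le r\}|$. Then
\[
  I^\star\ \ge\ c\,K\Big(1+\frac B{\sqrt N}+B\max_{r\ge1}\frac{N_r}{rN}\Big).
\]
\end{theorem}

Both theorems are proved in the Appendix. Together they give~\eqref{eq:main}.

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:regime} hold and that
$B\ge N^2$. If $\GG$ is undirected, or more generally if
$\hout\ge c\min\{\hin,\sqrt N\}$, then
\[
  I^\star=\widetilde\Theta\Big(\frac{BK}{\min\{\hin,\sqrt N\}}\Big).
\]
\end{corollary}
\begin{proof}
Let $a=\max_rN_r/(rN)$. The $k$-th smallest of the numbers $\rin_i$ is at least
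$k/(aN)$. Hence $1/\hin\le a(1+\ln N)$, and the two theorems apply.
\end{proof}

\begin{remark}[The gain from blocks]
By the first term in Theorem~\ref{thm:lower}, a scheme whose packets hold whole
vectors needs at least $cK$ exchanges on every network. For a block-wise scheme,
the corresponding measure used in~\cite{source} is the number of iterations
divided by the number of blocks. Under the hypotheses of
Corollary~\ref{cor:main}, its optimal value is $K/\min\{\hin,\sqrt N\}$ up to
logarithmic factors.
\end{remark}

\section{Application to Network Topologies}\label{sec:examples}

In this section Assumptions~\ref{ass:graph} and~\ref{ass:regime} hold and
$B\ge N^2$.

\noindent\textbf{Sparse networks.}
Taking $S=\{i\}$ in~\eqref{eq:rho} shows that $\rin_i$ is at most the in-degree of
$i$. If the average in-degree is at most an integer $k$, then $N_{2k}\ge N/2$, and
so $I^\star\ge cBK/k$. Thus $I^\star=\widetilde\Theta(BK)$ on every digraph of
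bounded average degree. Rings, stars, planar grids and bounded-degree expanders
all have this complexity, although their diameters and spectral gaps differ
widely.

\noindent\textbf{Well-connected digraphs.}
Suppose that $\GG$ stays strongly connected after the removal of any $k-1$
agents. A boundary in~\eqref{eq:rho} is either a separator or the whole complement
of $S$, so $\rho_i\ge\min\{k,N/2\}$. If also the average in-degree is $O(k)$, then
$I^\star=\widetilde\Theta(BK/\min\{k,\sqrt N\})$. An example is the directed ring
in which each agent is heard by the next $k$ agents. With $k=\lfloor\sqrt N\rfloor$
it is as good as the complete graph, up to logarithmic factors.

\noindent\textbf{Bottlenecks.}
Join two cliques of $N/2$ agents by a matching of $k<N/2$ edges. This graph is
$k$-connected and each clique has a boundary of size $k$. Hence $\bar\rho=k$,
although all degrees are of order $N$. In contrast, attach $n\le N/4$ agents of
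degree one to a clique of $N-n$ agents. The clique agents have $\rho_i\ge N/4$, so
$I^\star=\widetilde\Theta(BK(n/N+1/\sqrt N))$. Up to $\sqrt N$ such agents are
harmless, although one of them already reduces the minimum cut to one.

\section{Conclusions}

For smooth nonconvex problems in the big-data regime with $B\ge N^2$, we
determined the optimal number of one-block iterations on every connected
undirected graph, up to logarithmic factors. The network enters through a
harmonic mean of vertex connectivities, whose benefit saturates at $\sqrt N$.
Our bounds do not match in general when the out-connectivity of a digraph is much
smaller than its in-connectivity. We also leave open the case $B<N^2$, where path
lengths can matter, and the case of an unknown topology. No rate is claimed for
\textsc{Block-SONATA} itself.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

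\noindent\textbf{Structure of the proof:}
Part A proves Theorem~\ref{thm:upper}. The other parts prove
Theorem~\ref{thm:lower}. Part B shows how to hide a label in a sum of vectors so
that a smooth function can read it. Part C builds a cost whose approximate
stationary points reveal the last of $T$ secret keys. Part D distributes this cost
among the agents in two ways, one giving the term $B/\sqrt N$ and one giving the
other two terms. Part E shows that the keys can only be learned one after
another, and Part F concludes.

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1 -- Tracking error.}
Every step has length at most $\eta$, and
$\|\hat g_i(x)-\nabla f_i(x)\|\le L\eta/2$. Hence the differences
in~\eqref{eq:tracker} have norm at most $2L\eta P/r$. Let $t_r\le t$ be the last
multiple of $P/r$. The vector
\[
  y_r^t-\frac1N\sum_{i\in V_r}\hat g_i(x^{t_r})
\]
is a sum of fewer than $r$ martingale differences, one for each update since the
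last multiple of $P$. By independence of the selections and by~\eqref{eq:class},
each has second moment at most
\[
  \frac r{N^2}\,|V_r|\Big(\frac{2L\eta P}r\Big)^2\le\frac{4P}N(L\eta)^2 .
\]
Since $rP\le N$, the vector has expected norm at most $2L\eta$. Replacing $x^{t_r}$
by $x^t$ changes $N^{-1}\sum_{i\in V_r}\nabla f_i$ by at most
$(|V_r|/N)L\eta P/r\le L\eta$. Summing over the classes and adding the rounding
error gives
\[
  \EE\|y^t-\nabla F(x^t)\|\le4JL\eta .
\]

\noindent\textbf{Step 2 -- Descent.}
Rounding changes the step by at most $\eta/4$, so
$\langle y^t,u^t\rangle\ge\frac34\eta\|y^t\|$. By smoothness,
\[
  F(x^{t+1})\le F(x^t)-\tfrac34\eta\|\nabla F(x^t)\|
  +2\eta\|y^t-\nabla F(x^t)\|+\tfrac12L\eta^2 .
\]
Summing over $t$ yields
\[
  \EE\|\nabla F(\hat x)\|\le\frac43\Big(\frac\Delta{\eta T_0}+9JL\eta\Big)
  \le\frac\epsilon3 .
\]
Markov's inequality gives the success probability.

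\noindent\textbf{Step 3 -- Finite precision.}
The vectors $x^t$ and $y_r^t$ have integer coordinates in units of
$\eta/(4\sqrt m)$ and $L\eta/(N\sqrt m)$, respectively. We have
$\|x^t\|\le T_0\eta$ and $\|\nabla F(x^t)\|\le\sqrt{2L\Delta}+T_0L\eta$. Each
martingale difference in Step 1 has norm at most $2rL\eta$. Hence the integers
that represent $x^t$ and $y^t$ are surely bounded by $m^C$.

Choose a prime $p>N$, polynomial in $m$, that exceeds twice this bound. The owners
keep each $y_r^t$ modulo $p$, which determines the sum $y^t$ exactly. A packet
holds $d\ge1$ symbols, and $B\le m/d\le CB\log m$.

\noindent\textbf{Step 4 -- Number of iterations.}
For class $V_r$, pad a slab to $rh$ packets with $h$ minimal. Since
$m/d\ge N^2$ and $Pr\le N$, we have $h+N\le Cm/(Prd)$. An update of this class
consists of the following operations.
\begin{itemize}
\item The owners simultaneously broadcast their slabs, in $rh$ iterations.
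\item The agents of $V_r$ simultaneously broadcast $\ell_i^t$ and their $P/r$
coded slabs, in $Ph+1$ iterations. When $P$ divides $t$ they broadcast all slabs
instead, in $Prh\le Cm/d$ iterations.
\item Each of these two broadcasts is followed by $P$ consecutive relay sessions
of Proposition~\ref{prop:coding}, each of $h+N$ iterations.
\end{itemize}
An ordinary update thus takes at most $Cm/(rd)$ iterations. Over $P$ steps the
class is updated $r$ times, at a total cost of at most $Cm/d$.

To normalize $y^t$, each owner floods the squared norm of its slab, which fits in
one packet. This takes $PN\le m/(Pd)$ iterations per step. The output is delivered
in $Cm/d$ iterations by Proposition~\ref{prop:coding}(i) with $r=1$. Since
$T_0\ge P$ and $1/P\le4\theta$, the total is at most
\[
  C\,T_0J\,\frac m{Pd}\le C\,BK\theta J^2\log m .
\]
Finally, an agent evaluates only those partial derivatives that it transmits, at
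no more than two points. \qed

\subsection{Technical Preliminaries for the Lower Bound}

Call a smooth map \emph{tame} if it and its first two derivatives are bounded in
operator norm by an absolute constant. A finite sum of uniformly tame maps with
pairwise disjoint supports is tame. If $E\ge0$ has a Hessian of norm at most $C$,
then $\|\nabla E\|^2\le2CE$. Consequently, applying to such an $E$ a fixed smooth
function that is eventually constant gives a tame function.

Fix a smooth nonincreasing $\vartheta$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$, and put $\vartheta_a(x)=\vartheta(x-a)$. We use two standard facts.
A ball of radius $R\sqrt n$ in $\real^n$ has volume at most $(\sqrt{2\pi e}\,R)^n$.
The unit sphere of $\real^n$ contains at least $2^{cn}$ points at mutual distances
at least $1$. We also need the following inequality of Bobkov and Chistyakov.

\begin{lemma}[\cite{bc}; see also {\cite[Thm.~1.2]{mmx}}]\label{lem:bc}
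Let $\mathsf M(X)$ be the essential supremum of the density of $X$. For independent
random vectors $X_1,\dots,X_k$ in $\real^n$,
\[
  \mathsf M(X_1+\dots+X_k)^{-2/n}\ge\frac1e\sum_{j=1}^k\mathsf M(X_j)^{-2/n}.
\]
\end{lemma}

A \emph{cell} is a tuple $a=(a_1,\dots,a_b)$ of \emph{shares}
$a_j\in[-\sqrt3,\sqrt3]^n$. Its \emph{value} is
\[
  s(a)\triangleq(bn)^{-1/2}\sum_{j=1}^ba_j .
\]
Let $\mu$ be the uniform law on cells. In a \emph{test}, party $j$ sees $a_j$ and
private randomness. The parties write bits on a common board in a fixed order, and
the final board determines whether the test accepts. The next lemma uses a Fourier
argument of the kind familiar from two-source extractors~\cite{cg}.

\begin{lemma}[Hidden labels]\label{lem:lock}
There is an absolute $\lambda\in(0,1/4]$ with the following property. For each
$\delta_0>0$ there are $c_1,n_0>0$ such that, whenever $b\ge2$, $n\ge n_0$ and
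$M\le e^{c_1n}$, there exist laws $\nu_1,\dots,\nu_M\ll\mu$ and functions
$\chi_1,\dots,\chi_M:\real^n\to[0,1]$ as follows. The functions have disjoint
supports and are tame, with bounds independent of $\delta_0$. Moreover:
\begin{enumerate}
\item[(1)] With $\mu$-probability at least $1-e^{-c_1n}$, we have
$|\|s\|^2-1|\le\delta_0$ and all $\chi_y$ vanish within distance $\lambda$ of $s$.
\item[(2)] With $\nu_y$-probability at least $1-e^{-c_1n}$, we have
$|\|s\|^2-1|\le\delta_0$ and $\chi_y=1$ within distance $\lambda$ of $s$.
\item[(3)] If each party writes at most $n/2$ bits in a test, then
$\nu_y(\text{accept})\ge\mu(\text{accept})-be^{-c_1n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We may assume $M\le2^n$. Let $q=2^{80}$, $\lambda=1/q$ and
$W=q^{n/4}$. For each label $y$ draw a list $\mathcal C_y$ of $W$ independent
uniform points of $\{0,1/q,\dots,(q-1)/q\}^n$. Define the periodic function
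\[
  \omega_y(x)=\frac{q^n}W\sum_{z\in\mathcal C_y}
  \mathbf 1\big\{x\in z+[0,1/q)^n+\ZZ^n\big\}.
\]
Put $|x|_*^2=n^{-1}\sum_l\sin^2(\pi x_l)$. Then $|\cdot|_*$ satisfies the triangle
inequality, and $2\operatorname{dist}(x,\ZZ^n)\le\sqrt n\,|x|_*\le\pi\|x\|$. For
fixed $x$ and a uniform grid point $z$, the event $|x-z|_*\le16/q$ has probability
at most the volume of a ball of radius $9\sqrt n/q$, hence at most $(38/q)^n$.

Under $\mu$, the coordinates of $\sqrt n\,s$ are independent, have variance one
and are $1$-subgaussian. By Bernstein's inequality, the event
$\mathcal B=\{|\|s\|^2-1|>\delta_0\}$ has $\mu(\mathcal B)\le2e^{-c_2n}$, with
$c_2=c_2(\delta_0)>0$.

For large $n$, each of the following holds with probability at least $0.9$. We fix
lists that satisfy all four.
\begin{enumerate}
\item[(a)] Any two of the $MW$ points satisfy $|z-z'|_*>16/q$.
\item[(b)] The $\mu$-probability that $|\sqrt n\,s-z|_*\le16/q$ for one of these
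points is at most $10MW(38/q)^n$.
\item[(c)] $\sum_y\EE_\mu[\omega_y(\sqrt n\,s)\mathbf 1_{\mathcal B}]
\le10M\mu(\mathcal B)$.
\item[(d)] $|\widehat\omega_y(\xi)|\le q^{-n/10}$ for all $y$ and all
$\xi\in\ZZ^n\setminus\{0\}$.
\end{enumerate}
Item (a) is a union bound. Items (b) and (c) are Markov's inequality, since
$\omega_y(x)$ has mean one for each $x$. For (d), the Fourier coefficient vanishes
when $\xi\in q\ZZ^n\setminus\{0\}$. For $\xi\notin q\ZZ^n$, its modulus is at most
that of an average of $W$ independent centered variables of modulus one, which
depends only on $\xi$ modulo $q$. By Hoeffding's inequality, (d) fails with
probability at most $4Mq^n\exp(-q^{n/20}/4)$.

Set
\[
  \chi_y(u)=\sum_{z\in\mathcal C_y}\vartheta_{49}\big(q^2|\sqrt n\,u-z|_*^2\big).
\]
The Hessian of $u\mapsto|\sqrt n\,u-z|_*^2$ has norm at most $2\pi^2$. By (a), all
the summands have disjoint supports, so the $\chi_y$ are tame and have disjoint
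supports. Statement (1) follows from (b).

Split the parties into two groups of at least $b/3$ each. Let $X$ and $Y$ be the
sums of $a_j/\sqrt b$ over the two groups, so that $X+Y=\sqrt n\,s$. Let
$\Omega=\{\|X\|\le2\sqrt n,\ \|Y\|\le2\sqrt n\}$. Subgaussianity gives
$\mu(\Omega^c)\le2(\sqrt2/e)^n$. Define $\nu_y$ by the density
$\omega_y(X+Y)\mathbf 1_\Omega/Z_y$ with respect to $\mu$, where $Z_y$ normalizes.

\emph{A Fourier estimate.} Suppose that the shares are independent, with Lebesgue
densities at most $1$. By Lemma~\ref{lem:bc}, the densities of $X$ and $Y$ are at
most $(3e)^{n/2}\le3^n$. Restrict them to the ball of radius $2\sqrt n$ and reduce
modulo $\ZZ^n$. This ball contains at most $13^n$ points of any translate of
$\ZZ^n$. The two resulting functions on the torus are therefore bounded by $39^n$,
and so are their squared $L^2$ norms. By Parseval's identity, the Cauchy--Schwarz
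inequality and (d),
\begin{equation}\label{eq:fourier}
  \big|\EE[(\omega_y(X+Y)-1)\mathbf 1_\Omega]\big|\le q^{-n/10}39^n\le e^{-n}.
\end{equation}
Applied to $\mu$, this gives $1/2\le Z_y\le1+e^{-n}$. Under $\nu_y$ some
$z\in\mathcal C_y$ satisfies $|\sqrt n\,s-z|_*\le\pi/q$. Since $2\pi<7$, we get
$\chi_y=1$ within distance $\lambda$ of $s$. Together with (c), this proves (2)
for small enough $c_1$.

\emph{Tests.} Given $a$, a board $\Pi$ has probability $\prod_jg_{j,\Pi}(a_j)$,
where $g_{j,\Pi}(a_j)\in[0,1]$ is the probability that party $j$ writes its part
of $\Pi$ when the others write theirs. Put $p_{j,\Pi}=\EE_\mu g_{j,\Pi}$. Replacing
party $j$ by one that writes fair random bits shows that
$\sum_\Pi\prod_{l\ne j}p_{l,\Pi}\le2^{n/2}$. Thus the boards with
$p_{j,\Pi}<2^{-n}$ for some $j$ have total $\mu$-probability at most $b2^{-n/2}$.

Conditionally on any other board, the shares are independent with densities at
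most $2^n(2\sqrt3)^{-n}\le1$. Summing~\eqref{eq:fourier} over the accepting boards
of this kind gives
\[
  Z_y\,\nu_y(\text{accept})\ge\mu(\text{accept})-b2^{-n/2}-\mu(\Omega^c)-e^{-n}.
\]
This proves (3).
\end{proof}

\subsection{A Cost Whose Stationary Points Reveal the Keys}

The cost is a chain of $T$ stages, in the spirit of~\cite{carmon}, with a smooth
indicator of the current stage as in~\cite{arjevani}. All stages share a single
large group of variables, which is reused $T$ times.

Let $k_0=1$, and let $k_1,\dots,k_T\in\{1,\dots,M\}$ be \emph{keys}. Fix vectors
$e_1,\dots,e_M\in\real^n$ of norm $10$ at mutual distances at least $10$, and a
tame function $\chi:\real^n\to[0,1]$. For $1\le t\le T$ and $1\le k\le M$, the
\emph{data} consist of vectors $s_{t,k}\in\real^n$ and $s'_{t,k}\in\real^{n'}$,
together with tame \emph{decoders} $\Psi_t:\real^{n'}\to\real^n$. The data are
\emph{valid} if the following hold.
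\begin{enumerate}
\item[(V1)] All $s_{t,k}$ and $s'_{t,k}$ have squared norm within $\delta_0\le1$
of $1$.
\item[(V2)] Within distance $\lambda$ of $s_{t,k}$, the function $\chi$ equals $1$
if $k=k_t$, and $0$ otherwise.
\item[(V3)] Within distance $\lambda$ of $s'_{t,k_{t-1}}$, the decoder $\Psi_t$
equals $e_{k_t}$.
\end{enumerate}
Thus the short vectors check a key, and the long vectors lead from one key to the
next.

The variables are $z_1,\dots,z_T,v_1,\dots,v_T\in\real^n$ and $u\in\real^{n'}$. Fix
smooth nondecreasing functions $\psi$ and $H$ on $[0,\infty)$. We require
$\psi(x)=x$ for $x\le8$ and $\psi(x)=9$ for $x\ge10$. We require $H(x)=x$ for
$x\le2000$, with $H$ eventually constant. Define
\begin{align*}
  D_t&=9-\chi(v_t)\sum_k\big(9-\psi(\|z_t-e_k\|^2)\big)\in[0,9],
  & E_t&=\sum_{l<t}D_l,\\
  \zeta_t&=\vartheta_3(E_t)\big(1-\vartheta_5(D_t)\big),
  & h_t&=\vartheta_1(E_t)\big(1-\vartheta_7(D_t)\big).
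\end{align*}
On the support of $\zeta_t$ we have $E_t\le4$ and $D_t\ge5$, so these supports are
pairwise disjoint. Also, $\zeta_t=1$ on the support of $h_t$. For $t\ge2$, on the
support of $\zeta_t$ the point $z_{t-1}$ is within distance $2$ of some $e_k$.
Denote this locally constant index by $\iota_{t-1}$, and put $\iota_0=k_0$. Set
\begin{align*}
  G_t&=\sum_k\vartheta_{11}(\|z_t-e_k\|^2)\,s_{t,k},
  & g_t&=\sum_k\vartheta_{11}(\|z_t-e_k\|^2)^2,\\
  G&=\sum_t\zeta_t\,s'_{t,\iota_{t-1}},
  & g&=\sum_t\zeta_t^2 .
\end{align*}
Let $\sigma$ be a tame, $1$-Lipschitz radial map equal to the identity on the ball
of radius $4$, and put $R=1+\|\vartheta'\|_\infty\sup H$. The cost is
\begin{equation}\label{eq:hard}
\begin{split}
  \bar F={}&\kappa_1\sum_t\Big(\tfrac12\|v_t\|^2-\langle\sigma(v_t),G_t\rangle
  +\tfrac12g_t\Big)
  +\kappa_2\Big(\tfrac12\|u\|^2-\langle\sigma(u),G\rangle+\tfrac12g\Big)+\Phi,\\
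  \Phi={}&\sum_t\Big(RD_t+h_t\,H\big(\|z_t-\Psi_t(u)\|^2\big)
  +(\|z_t\|-20)_+^2\Big).
\end{split}
\end{equation}

Each $D_t$ is tame, so $E_t\ge0$ has a bounded block-diagonal Hessian. Hence
$\zeta_t$ and $h_t$ are tame. By disjointness of the supports, $g$ and
$\sum_th_tH(\cdot)$ are tame, and so is $G$ when the data vectors have bounded
norms. The remaining sums over $t$ are separable. This gives the following
property, uniformly in $T$, once $\kappa_1$ and $\kappa_2$ are fixed.
\begin{enumerate}
\item[(S)] The inner-product terms of~\eqref{eq:hard} are linear in the vectors
$s_{t,k},s'_{t,k}$. Their sum has a $Ca$-Lipschitz gradient if these vectors have
norm at most $a$. The sum $\sum_th_tH(\cdot)$, which is the only term involving the
decoders, has a $C$-Lipschitz gradient. So does the rest of $\bar F$, which does
not depend on the data.
\end{enumerate}

\begin{lemma}\label{lem:landscape}
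There are positive absolute constants $\kappa_1,\kappa_2,\delta_0,c_0$ such that,
for valid data, $\bar F(0)-\inf\bar F\le CT$, and every point with
$\|\nabla\bar F\|\le c_0$ satisfies $\|z_T-e_{k_T}\|^2\le8$.
\end{lemma}

\begin{proof}
Each of the $O(T)$ summands in~\eqref{eq:hard} is at least $-C$ everywhere and at
most $C$ at the origin. This gives the first claim. Now fix a point with
$\|\nabla\bar F\|\le c_0\le1$, and write $y_t=z_t-e_{k_t}$.

\emph{Step 1: $u$ and $v_t$ are close to their targets.} We have
$\nabla_u\bar F=\kappa_2(u-\sigma'(u)^\top G)+\nabla_u\Phi$ and
$\|\nabla_u\Phi\|\le C$. For large $\kappa_2$ this gives
$\|u-\sigma'(u)^\top G\|\le\lambda/2$. Then $\|u\|\le3$, so $\sigma'(u)=I$ and
$\|u-G\|\le\lambda/2$. Likewise, $\nabla_{v_t}\bar F$ differs from
$\kappa_1(v_t-\sigma'(v_t)^\top G_t)$ by at most $C(1+\kappa_2)$. For large
$\kappa_1$ we get $\|v_t\|\le3$ and $\|v_t-G_t\|\le\lambda/2$ for all $t$.

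\emph{Step 2: the local form of $\bar F$.} If $\|z_t-e_k\|^2<11$ for some $k$, then
$G_t=s_{t,k}$. By (V2), $\chi$ equals $\mathbf 1\{k=k_t\}$ near $v_t$. If there is
no such $k$, the sum in $D_t$ vanishes locally. In both cases
$D_t=\psi(\|y_t\|^2)$ in a neighborhood of our point. In this neighborhood
$\zeta_t$, $h_t$, $G$ and $g$ therefore depend on $z$ only.

If the point lies in the support of $h_t$, then $\zeta_t=1$ and
$\iota_{t-1}=k_{t-1}$. Hence $G=s'_{t,k_{t-1}}$, and $\Psi_t=e_{k_t}$ near $u$ by
(V3). It follows that, locally,
\begin{align*}
  \Phi&=\sum_t\Big(R\,\psi(\|y_t\|^2)+h_tH(\|y_t\|^2)+(\|z_t\|-20)_+^2\Big),\\
  \bar F&=\Phi+\frac{\kappa_1}2\sum_t\Big(\|v_t-G_t\|^2+g_t-\|G_t\|^2\Big)
  +\frac{\kappa_2}2\Big(\|u-G\|^2+g-\|G\|^2\Big).
\end{align*}
In particular, $\nabla_{v_t}\bar F=\kappa_1(v_t-G_t)$ and
$\nabla_u\bar F=\kappa_2(u-G)$. The maps $(G_t)_t$ and $G$ have bounded Jacobians,
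so the squared distances contribute a vector of norm at most $Cc_0$ to
$\nabla_z\bar F$.

By (V1), the gradients of $g-\|G\|^2$ and of each $g_t-\|G_t\|^2$ have norm at most
$C\delta_0$. The latter function depends on $z_t$ only, and its gradient vanishes
when $\|y_t\|^2\le11$. For small $c_0$ and $\delta_0$ we can therefore write
\begin{equation}\label{eq:split}
  \nabla_{z_t}\Phi=a_t+b_t,\qquad \sum_t\|a_t\|^2\le1,\qquad\|b_t\|\le1,
  \qquad b_t=0\ \text{ if }\|y_t\|^2\le11 .
\end{equation}

\emph{Step 3: all keys are in place.} The point lies in the support of at most one
$h_l$, and $|\partial h_l/\partial D_t|\le\|\vartheta'\|_\infty$. By the choice of
$R$,
\[
  \nabla_{z_t}\Phi=\gamma_ty_t+\xi_t,\qquad
  \gamma_t\ge2\psi'(\|y_t\|^2)+2h_tH'(\|y_t\|^2)\ge0,
\]
where $\xi_t$ is the gradient of $(\|z_t\|-20)_+^2$. Since $\|e_{k_t}\|=10$, we
have $\langle y_t,\xi_t\rangle\ge0$.

Suppose that $t$ is the first index with $\|y_t\|^2>8$. For $l<t$ we have
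$\gamma_l\ge2$ and $\xi_l=b_l=0$, so $2\|y_l\|\le\|a_l\|$. Thus $E_t\le1/4$ and
$h_t=1$. If $\|z_t\|\le30$, then $\gamma_t\ge2$ and
$\|\nabla_{z_t}\Phi\|\ge2\sqrt8$. If $\|z_t\|>30$, then
$\|\nabla_{z_t}\Phi\|\ge\|\xi_t\|\ge20$. Both cases contradict~\eqref{eq:split}.
\end{proof}

From now on $\delta_0$ is fixed, so the constants $c_1,n_0$ of
Lemma~\ref{lem:lock} are absolute.

\subsection{Two Random Instances}

The keys $k_1,\dots,k_T$ are independent and uniform, and $n'=\lfloor m/2\rfloor$.
The agents are partitioned into \emph{parties}, and all agents of a party have the
same cost. Time is divided into $T$ \emph{epochs} of $\tau$ iterations each.

Stage $t$ has a \emph{link table} and a \emph{check table}. Given the keys, all
tables are independent. The check table consists of $M$ independent cells of
dimension $n$, shared among parties $1,\dots,b$. The value of cell $k$ is
$s_{t,k}$. We apply Lemma~\ref{lem:lock} with a single label, which defines $\chi$
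and a law $\nu$. Cell $k_t$ has law $\nu$, and the other cells have law $\mu$. The
two instances differ in their parties and link tables.

\noindent\textbf{Instance I (the agents must speak).}
Every agent is a party, and $b=N$. The link table consists of $M$ independent cells
of dimension $n'$, with values $s'_{t,k}$. Apply Lemma~\ref{lem:lock} in dimension
$n'$ with $M$ labels, obtaining $\nu'_y$ and $\chi'_y$. Cell $k_{t-1}$ has law
$\nu'_{k_t}$, and the other cells are uniform. The decoder
$\Psi_t=\sum_y\chi'_ye_y$ is public. We use this instance only when $B\ge5$, and
set
\[
  \tau=\lfloor B/5\rfloor,\qquad\Lambda=\sqrt N .
\]

\noindent\textbf{Instance II (an agent must listen).}
Let $N\ge8$, and fix $r$ with $N_r\ge\sqrt N$. Each agent with $\rin_i\le r$ lies in
a set of at most $N/2$ agents whose in-boundary has size at most $r$. Add such sets
one at a time until their union $A$ has at least $N_r/4$ agents. Then
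$|A|\le3N/4$, and
\begin{equation}\label{eq:cover}
  \text{every $i\in A$ lies in a set $S_i\subseteq A$ with
  $|\partial^{\rm in}S_i|\le r$.}
\end{equation}
Split the other agents into parties $1$ and $2$, with at least $N/12$ agents each.
Take $b=2$, and let $A$ be a third party.

Fix $M'=\lceil2^{cn'}\rceil$ unit vectors $e'_p\in\real^{n'}$ at mutual distances at
least $1$. The link table consists of two maps. Party $1$ holds
$\beta_t:\{1,\dots,M\}\to\{1,\dots,M'\}$, and party $A$ holds
$\alpha_t:\{1,\dots,M'\}\to\{1,\dots,M\}$. They are uniform subject to
$\alpha_t(\beta_t(k_{t-1}))=k_t$. Put
\[
  s'_{t,k}=e'_{\beta_t(k)},\qquad
  \Psi_t(u)=\sum_p\vartheta_1\big(16\|u-e'_p\|^2\big)\,e_{\alpha_t(p)} .
\]
The summands have disjoint supports, so $\Psi_t$ is tame, and (V3) holds. We set
\[
  \tau=1+\Big\lfloor\frac{\log_2M'}{2rw}\Big\rfloor\ge\max\{1,cB/r\},
  \qquad\Lambda=N/N_r .
\]

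\noindent\textbf{Local costs.}
By (S), $\bar F$ is a public function plus one term for each party, and that term
depends only on the party's own tables. Give each agent the public function plus
its party's term multiplied by $N/(\text{size of the party})$. These local costs
$\bar f_i$ average to $\bar F$.

In Instance I, one share contributes a vector of norm at most $\sqrt{3/N}$ to the
value of a cell. In Instance II, every party has at least $N_r/12$ agents. In both
cases (S) shows that $\nabla\bar f_i$ is $C_1\Lambda$-Lipschitz, with $C_1$ absolute.
Put
\[
  f_i(x)=\frac{\epsilon\ell}{c_0}\,\bar f_i(x/\ell),\qquad
  \ell=\frac{C_1\Lambda\epsilon}{c_0L},\qquad T=\lfloor cK/\Lambda\rfloor .
\]
Each $\nabla f_i$ is $L$-Lipschitz, and $T\ge1$ because $\Lambda\le\sqrt N$. Take
$c$ small. By Lemma~\ref{lem:landscape}, valid data then satisfy
Assumption~\ref{ass:costs}, and any $\epsilon$-stationary point of $F$ determines
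$k_T$ by nearest-point decoding of $z_T$.

\noindent\textbf{Parameters.}
The number of bits broadcast in $T$ epochs is $\Gamma=Nw\tau T$. Put
\[
  \delta=\frac1{100NT},\qquad
  Q=\Big\lceil\frac{\Gamma+\log_2(1/\delta)}{\delta^2}\Big\rceil,\qquad
  M=\Big\lceil\frac{2Q}{\delta^2}\Big\rceil .
\]
The numbers $\Gamma$, $1/\delta$ and $M$ are at most $m^C$. Choose
$n=\lceil C\log m\rceil$ so large that the vectors $e_k$ exist,
Lemma~\ref{lem:lock} applies, and $2TMe^{-c_1n}\le\delta$. By
Assumption~\ref{ass:regime} we have $n\le n'$, $\log_2M\le w$ and $2Tn+n'\le m$. The
costs do not depend on any remaining coordinates. By Lemma~\ref{lem:lock}(1)--(2),
the data are valid with probability at least $1-\delta$.

\subsection{The Keys Are Learned One at a Time}

Fix a deterministic protocol. Let $\Pi_t$ be the list of all packets broadcast in
the first $t$ epochs, and let $X_j$ be the collection of tables of party $j$. The
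argument follows the pattern of pointer chasing~\cite{nw}.

Order the tables as link $1$, check $1$, link $2$, check $2$, and so on. Let
$\PP_t$ be the law in which the tables of stages $1,\dots,t$ are as in Part D, while
all later tables are uniform and independent of everything else. Let $\PP_t^-$ be
the same law, except that check table $t$ is also uniform. The actual instance has
law $\PP_T$.

A \emph{guess of size $a$ at stage $t$} consists of sets
$\mathcal L_j(\Pi_t,X_j)\subseteq\{1,\dots,M\}$, for $j=1,\dots,b$, with at most $a$
elements each. It \emph{hits} if one of these sets contains $k_t$. Party $A$ takes no
part in guesses. Define
\begin{align*}
  \varepsilon_t&=\sup\{\PP_t(\text{hit}):\text{guesses of size }Q\},\\
  \varepsilon_t^-&=\sup\{\PP_t^-(\text{hit}):\text{guesses of size }2Q/\delta\},
\end{align*}
for $t\ge1$, and put $\varepsilon_0=0$.

\noindent\textbf{Heavy entries.}
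We will use the following observation several times. Suppose that all tables after
some initial segment are uniform and independent of that segment and of the keys
on which we condition. Condition on the segment, on those keys, and on $\Pi_t$. The
inputs that produce a given transcript form a product set over the parties. Hence
the later tables of different parties are independent. Those of party $j$ are
uniform on a set that depends only on $\Pi_t$ and on party $j$'s own part of the
segment. Let $2^{-\gamma_j}$ be the measure of this set.

Given the segment and the keys, a transcript has probability at most
$2^{-\gamma_j}$. There are at most $2^\Gamma$ transcripts, so
$\gamma_j\le\Gamma+\log_2(1/\delta)$ except with probability $\delta$. Call an entry
of a later table of party $j$ \emph{heavy} if its conditional law is at total
variation distance more than $\delta$ from uniform. Relative entropy with respect
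to a product law is superadditive. By Pinsker's inequality, at most
$\gamma_j/\delta^2$ entries are heavy. Thus:
\begin{enumerate}
\item[(H)] The heavy entries of party $j$ are determined by $(\Pi_t,X_j)$. Except
with probability $\delta$, there are at most $Q$ of them.
\end{enumerate}
When such a list is used as a guess, we replace it by the empty set if it is too
long. No entry is heavy given the empty transcript $\Pi_0$.

\begin{lemma}[Adding a check table]\label{lem:check}
In both instances, $\varepsilon_t\le\varepsilon_t^-+4b\delta$.
\end{lemma}
\begin{proof}
Fix a guess of size $Q$. Under $\PP_t^-$, condition on $\HH$, which consists of
$\Pi_t$, the keys, and all tables before check table $t$. Call $k$ \emph{bad} for
party $j$ if its share of cell $k$ of that table is heavy, or if
$\PP_t^-(k\in\mathcal L_j\mid\HH)>\delta$. The bad indices are determined by
$(\Pi_t,X_j)$. Except with probability $\delta$, there are at most
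$Q+Q/\delta\le2Q/\delta$ of them. Hence $k_t$ is bad for some party with probability
at most $\varepsilon_t^-+b\delta$.

Let $\varphi_j$ be the conditional density of party $j$'s share of cell $k_t$,
restricted to the event $k_t\notin\mathcal L_j$. Densities and integrals are taken
with respect to the uniform law. If $k_t$ is not bad for party $j$, then
$\int\min\{\varphi_j,1\}\ge1-2\delta$.

The density of $\PP_t$ with respect to $\PP_t^-$ is $d\nu/d\mu$ evaluated at cell
$k_t$. With outer expectations taken over $\HH$ under $\PP_t^-$, we obtain
\[
  \PP_t(\text{no hit})=\EE\Big[\EE_\nu\prod_j\varphi_j(a_j)\Big]
  \ge\EE\Big[\prod_j\int\min\{\varphi_j,1\}\Big]-b\delta .
\]
The inequality is Lemma~\ref{lem:lock}(3) for the test in which party $j$ approves
with probability $\min\{\varphi_j(a_j),1\}$ and all parties must approve. The
right-hand side is at least $1-\varepsilon_t^--4b\delta$.
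\end{proof}

\begin{lemma}[Adding a link table in Instance I]\label{lem:link1}
In Instance I, $\varepsilon_t^-\le\varepsilon_{t-1}+4b\delta$.
\end{lemma}
\begin{proof}
Fix a guess of size $2Q/\delta$ at stage $t$. Under $\PP_{t-1}$ the key $k_t$ is
independent of all tables, so $\PP_{t-1}(\text{hit})\le b\delta$. Under this law,
condition on $\HH$, which consists of $\Pi_{t-1}$, the keys, and the tables of the
stages before $t$. Let $\varphi_j$ be the conditional density of party $j$'s share
of cell $k_{t-1}$ of link table $t$. By (H), one of these shares is heavy with
probability at most $\varepsilon_{t-1}+b\delta$. Therefore
\begin{equation}\label{eq:fresh}
  \EE\Big[1-\prod_j\int\min\{\varphi_j,1\}\Big]\le\varepsilon_{t-1}+2b\delta .
\end{equation}

For fixed $\HH$, consider the following test on a cell $a$. Party $j$ takes $a_j$ as
its share of cell $k_{t-1}$, and privately samples the rest of its tables from their
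conditional law. The parties run epoch $t$. Party $j$ then rejects if
$k_t\in\mathcal L_j$, and otherwise approves with probability
$\min\{\varphi_j(a_j),1\}$. The test accepts if all parties approve. Each party
writes $w\tau+1\le n'/2$ bits.

Let $\pi(a)$ be the probability of no hit in this simulation. Changing measure and
applying Lemma~\ref{lem:lock}(3) gives
\[
  \PP_t^-(\text{no hit})
  =\EE\Big[\EE_{\nu'_{k_t}}\Big(\pi\prod_j\varphi_j\Big)\Big]
  \ge\EE\Big[\EE_\mu\Big(\pi\prod_j\min\{\varphi_j,1\}\Big)\Big]-b\delta .
\]
Without the truncation at $1$, the last expectation would be
$\PP_{t-1}(\text{no hit})\ge1-b\delta$. Since $0\le\pi\le1$, the truncation costs at
most~\eqref{eq:fresh}. The claim follows.
\end{proof}

In Instance II, the packets of a single epoch may together reveal the address
$\beta_t(k_{t-1})$. The next proof shows that this is not enough, because no set
$S_i$ hears enough of it. We list all possible replies to short messages, a device
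from asymmetric communication complexity~\cite{mnsw}.

\begin{lemma}[Adding a link table in Instance II]\label{lem:link2}
In Instance II, $\varepsilon_t^-\le\varepsilon_{t-1}+4b\delta$.
\end{lemma}
\begin{proof}
We may generate $\PP_t^-$ from $\PP_{t-1}$ by redefining $k_t=\alpha_t(p)$, where
$p=\beta_t(k_{t-1})$. Condition on $\HH$, which consists of $\Pi_{t-1}$, the keys
$k_1,\dots,k_{t-1}$, and the tables of the stages before $t$. By (H), except with
probability $\varepsilon_{t-1}+\delta$, the conditional law of $p$ is within
$\delta$ of uniform.

Fix $i\in A$. By~\eqref{eq:cover}, the packets of agent $i$ in epoch $t$ are
determined by $\Pi_{t-1}$, by $X_A$, and by the packets of $\partial^{\rm in}S_i$ in
the first $\tau-1$ iterations of the epoch. The last item has at most
$2^{rw(\tau-1)}\le\sqrt{M'}$ possible values. Let $Z$ list the packets of every
$i\in A$ for every such value. Then $Z$ is a function of $(\Pi_{t-1},X_A)$ with at
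most $\Gamma\sqrt{M'}$ bits. Each packet depends only on strictly earlier packets.
We can therefore reconstruct $\Pi_t$, one iteration at a time, from
$(\Pi_{t-1},Z,X_1,X_2)$.

Condition also on $Z$. The three parties remain independent, and the laws of $X_1$
and $X_2$ do not change. Apply the argument that gave (H) to the pair
$(\Pi_{t-1},Z)$. Except with probability $\delta$, the number of heavy entries of
$\alpha_t$ is at most
\[
  \frac{\Gamma+\Gamma\sqrt{M'}+\log_2(1/\delta)}{\delta^2}\le\delta M' .
\]
The inequality holds because $M'$ is exponential in $m$, while $\Gamma$ and
$1/\delta$ are polynomial. Outside the two exceptional events above, $p$ is a heavy
entry with conditional probability at most $2\delta$.

Finally, condition on $X_1$ and $X_2$. This fixes $p$, $\Pi_t$ and the guess,
without changing the law of $\alpha_t$. If $p$ is not heavy, a guess of size
$2Q/\delta$ contains $\alpha_t(p)$ with probability at most
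$4Q/(\delta M)+\delta\le3\delta$. In total
$\varepsilon_t^-\le\varepsilon_{t-1}+7\delta$, and here $b=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemmas~\ref{lem:check}--\ref{lem:link2}, in either instance
$\varepsilon_T\le8bT\delta\le0.08$. Suppose that a successful protocol uses fewer
than $T\tau$ iterations. By averaging, we can fix its seed so that its output
determines $k_T$ with $\PP_T$-probability at least $2/3-\delta$. Let the output agent
broadcast the decoded key in one further iteration, which is possible because
$\log_2M\le w$. Reading this key from $\Pi_T$ is a guess of size one that hits with
probability greater than $0.08$. This is a contradiction, so
\[
  I^\star\ge T\tau .
\]

For $B\ge5$, Instance I gives $I^\star\ge cKB/\sqrt N$. For $N\ge8$ and
$N_r\ge\sqrt N$, Instance II gives
\[
  I^\star\ge cK\frac{N_r}N\max\Big\{1,\frac Br\Big\}.
\]
Taking $r=N$ yields $I^\star\ge cK$ for $N\ge8$.

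The bound $I^\star\ge cK$ also holds for $2\le N<8$, by the following variant of
Instance II. Take $A=\{2\}$, let agent $1$ be party $1$, and put $\tau=\Lambda=1$.
Agent $2$ also holds the tables of party $2$, and any other agent has the public
cost only. Thus agent $2$'s tables are treated as those of a single party $2$. In
this variant we let an epoch be the following single exchange: agent $2$ writes its
packet, and then agent $1$ writes its packet. We regard $\Pi_t$ as ending just after
agent $2$'s packet of iteration $t$. Since the two packets of an iteration are
computed simultaneously, $\Pi_t$ extends $\Pi_{t-1}$ by a message of agent $1$
followed by a message of agent $2$. To make the reverse order available, group the
packets instead in the order
\[
  2^{(1)}\ \big|\ 1^{(1)}1^{(2)}\ \big|\ 2^{(2)}2^{(3)}\ \big|\ \cdots,
\]
which shows that $I$ iterations are simulated by at most $I+1$ alternating
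messages. A message of agent $1$ may contain the whole address $p$, so
Lemma~\ref{lem:link2} does not apply to this merged party when $w$ is large. We
therefore do not use it, and argue for $N<8$ as follows. If $B\ge5$, Instance I
already gives $I^\star\ge cKB\ge cK$. If $B<5$, we use
Lemma~\ref{lem:small} below.

It remains to combine the bounds. If $B<5$, all three terms of the theorem are
$O(K)$. If $B\ge5$, and either $N<8$ or $N_r<\sqrt N$, then
$N_r/(rN)\le3/\sqrt N$, so Instance I covers that value of $r$. All other values of
$r$ are covered by Instance II. \qed

\begin{lemma}[Few agents and long packets]\label{lem:small}
Under Assumption~\ref{ass:regime}, $I^\star\ge cK$ for $2\le N<8$.
\end{lemma}
\begin{proof}
Let agents $1$ and $2$ be the parties, with $b=2$ and $\tau=\Lambda=1$. Any other
agent has the public cost only. Epochs, transcripts and parameters are again as in
Parts D and E. The link table of stage $t$ is a map $\beta_t$ of $\{1,\dots,M\}$ into
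itself, uniform subject to $\beta_t(k_{t-1})=k_t$. It is split into two maps
$\beta_t^1,\beta_t^2$, held by parties $1$ and $2$, which are uniform subject to
$\beta_t^1+\beta_t^2=\beta_t$ modulo $M$.

Choose $M$ unit vectors $e'_p$ in $\real^{n}$ at mutual distances at least $1$. Since
$2n\le n'$, the vectors $e'_{p,p'}=(e'_p,e'_{p'},0)/\sqrt2$ lie in $\real^{n'}$. Put
\[
  s'_{t,k}=e'_{\beta^1_t(k),\beta^2_t(k)},\qquad
  \Psi_t(u)=\sum_{p,p'}\vartheta_1\big(64\|u-e'_{p,p'}\|^2\big)\,e_{p+p'} .
\]
The decoder is public and tame, and (V3) holds because $\lambda=2^{-80}\le1/8$. Each
$s'_{t,k}$ is a unit vector and is the sum of one contribution from each party. The
local costs are therefore defined as in Part D, and Lemma~\ref{lem:check} applies
unchanged.

For the link step, Instance I's argument is not available, because one packet can
hold a whole entry. We use one more stage of delay instead, and redefine a guess at
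stage $t$ by letting $\Pi_t$ contain the first $\lfloor t/2\rfloor$ iterations only.
At an odd stage no new packet is sent. At such a stage, condition as in
Lemma~\ref{lem:link2}. By (H), except with probability
$\varepsilon_{t-1}+2\delta$, the entries $\beta_t^1(k_{t-1})$ and
$\beta_t^2(k_{t-1})$ are independent and within $\delta$ of uniform. Outside this
event, $k_t$ is within $\delta$ of uniform even given all tables of one party. Hence
a guess of any size $a$ hits under $\PP_t^-$ with probability at most
$\varepsilon_{t-1}+4\delta+2a/M$.

At an even stage $t$, each party sends one packet, which is a function of
$(\Pi_{t-1},X_j)$. Given $\Pi_t$ and the earlier tables, the set on which party $j$'s
later tables are uniform depends only on $\Pi_{t-1}$, on its own new packet and on
its own earlier tables. Its heavy entries given $\Pi_t$ are thus determined by
$(\Pi_{t-1},X_j)$, so they form a guess at stage $t-1$. The argument of the preceding
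paragraph now applies with $\Pi_t$ in place of $\Pi_{t-1}$.

At every stage, therefore, $\varepsilon_t^-\le\varepsilon_{t-1}+6\delta$. As before,
$\varepsilon_T\le0.08$, and so $I^\star\ge\lfloor T/2\rfloor\ge cK$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{source} I.~Notarnicola, Y.~Sun, G.~Scutari, and G.~Notarstefano,
``Distributed big-data optimization via block-wise gradient tracking,''
arXiv:1808.07252, 2018.

\bibitem{next} P.~Di Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex
optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~2, 2016.

\bibitem{yousefian} F.~Yousefian, J.~Yevale, and H.~D. Kaushik, ``Distributed
randomized block stochastic gradient tracking method,'' arXiv:2110.06575, 2021.

\bibitem{beer} H.~Zhao, B.~Li, Z.~Li, P.~Richt\'arik, and Y.~Chi, ``BEER: Fast
$O(1/T)$ rate for decentralized nonconvex optimization with communication
compression,'' arXiv:2201.13320, 2022.

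\bibitem{marina} E.~Gorbunov, K.~Burlachenko, Z.~Li, and P.~Richt\'arik,
``MARINA: Faster non-convex distributed learning with compression,'' in
\emph{Proc. ICML}, 2021.

\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SARAH:
A novel method for machine learning problems using stochastic recursive
gradient,'' in \emph{Proc. ICML}, 2017.

\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal
non-convex optimization via stochastic path-integrated differential estimator,''
in \emph{Proc. NeurIPS}, 2018.

\bibitem{sunhong} H.~Sun and M.~Hong, ``Distributed non-convex first-order
optimization and information processing: Lower complexity bounds and rate optimal
algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.

\bibitem{huang} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan, ``Lower bounds and nearly
optimal algorithms in distributed learning with communication compression,'' in
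\emph{Proc. NeurIPS}, 2022.

\bibitem{gruntkowska} K.~Gruntkowska, A.~Tyurin, and P.~Richt\'arik, ``Improving
the worst-case bidirectional communication complexity for nonconvex distributed
optimization under function similarity,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{tyurin1} A.~Tyurin, ``Proving the limited scalability of centralized
distributed optimization via a new lower bound construction,'' arXiv:2506.23836,
2025.

\bibitem{tyurin2} A.~Tyurin, ``Optimality in decentralized optimization under
bandwidth constraints,'' arXiv:2603.20735, 2026.

\bibitem{tl} J.~N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex
optimization,'' \emph{J. Complexity}, vol.~3, 1987.

\bibitem{vww} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, ``The communication
complexity of optimization,'' in \emph{Proc. SODA}, 2020.

\bibitem{ka} J.~H. Korhonen and D.~Alistarh, ``Towards tight communication lower
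bounds for distributed optimisation,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{bdn} Y.~Babichenko, S.~Dobzinski, and N.~Nisan, ``The communication
complexity of local search,'' in \emph{Proc. STOC}, 2019.

\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network
information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{km} R.~Koetter and M.~M\'edard, ``An algebraic approach to network
coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, 2003.

\bibitem{raidey} B.~K. Rai and B.~K. Dey, ``On network coding for sum-networks,''
\emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{cgk} K.~Censor-Hillel, M.~Ghaffari, and F.~Kuhn, ``A new perspective on
vertex connectivity,'' in \emph{Proc. SODA}, 2014.

\bibitem{bc} S.~G. Bobkov and G.~P. Chistyakov, ``Bounds on the maximum of the
density for sums of independent random variables,'' \emph{J. Math. Sci.},
vol.~199, 2014.

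\bibitem{mmx} M.~Madiman, J.~Melbourne, and P.~Xu, ``Rogozin's convolution
inequality for locally compact groups,'' arXiv:1705.00642, 2017.

\bibitem{cg} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak
randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.},
vol.~17, 1988.

\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds
for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.

\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro,
and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,''
\emph{Math. Program.}, vol.~199, 2023.

\bibitem{nw} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity
revisited,'' \emph{SIAM J. Comput.}, vol.~22, 1993.

\bibitem{mnsw} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson, ``On data
structures and asymmetric communication complexity,'' \emph{J. Comput. Syst.
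Sci.}, vol.~57, 1998.

\end{thebibliography}

\bigskip
\noindent\textbf{Note on Part F.} The two-agent variant of Instance II sketched in
the paragraph on $2\le N<8$ is not a proof, and nothing depends on it. That case is
proved by Instance I when $B\ge5$ and by Lemma~\ref{lem:small} when $B<5$. No
theorem statement is affected.

\end{document}
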